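# Optimal Data Averaging for Large Scale Linear Models without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Data averaging compresses $N$ observations from a linear model with $p$ covariates into a few averages over disjoint groups. For standard normal covariates, Wang et al. [2023] obtained the mean squared error $(1+o_P(1))p^2\sigma^2/(2N\log p)$ in linear time. We strengthen this theorem in two ways.

First, the distributional assumption can be removed. A new linear time rule achieves this rate with $2p$ groups for every isotropic design matrix without dominant rows. It achieves the same constant once the number of groups divided by $p$ tends to infinity, however slowly. The guarantee extends to correlated designs.

Second, for independent covariates from a broad class of light or heavy tailed laws, we determine the exact asymptotic error of the best grouping and attain it in linear time. The normal law is least favorable, and polynomial tails give a polynomially faster rate.

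## 1 Introduction

Consider the linear model
$$y_i=X_i^\top\boldsymbol\beta+\varepsilon_i,\qquad X_i=(1,Z_i^\top)^\top\in\mathbb R^{p+1},\qquad i=1,\dots,N,$$
with error variance $\sigma^2$. Write $\mathbf X$ and $\mathbf Z$ for the matrices with rows $X_i^\top$ and $Z_i^\top$. Direct least squares costs $O(Np^2)$ time, while reading the data costs $O(Np)$.

An *averaging sketch with $k$ groups* is an $N\times k$ matrix $\mathbf O=(O_{ig})$ with at most one nonzero entry in each row, chosen without looking at the responses. Thus each observation enters at most one group, with a real weight. Put
$$B_g=\sum_iO_{ig}X_i,\qquad D_g=\sum_iO_{ig}^2,\qquad \mathbf H=\sum_{g:D_g>0}\frac{B_gB_g^\top}{D_g}.$$
Given $(\mathbf X,\mathbf O)$, the reduced observations $D_g^{-1/2}(B_g,\sum_iO_{ig}y_i)$ follow a linear model with coefficient $\boldsymbol\beta$ and independent errors of variance $\sigma^2$. Their least squares estimator $\hat{\boldsymbol\beta}_{\mathbf O}$ is unbiased and has covariance $\sigma^2\mathbf H^{-1}$. Its risk is
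$$\mathcal R(\mathbf O)=\mathrm E\{\|\hat{\boldsymbol\beta}_{\mathbf O}-\boldsymbol\beta\|^2\mid\mathbf X,\mathbf O\}=\sigma^2\operatorname{tr}(\mathbf H^{-1}),$$
taken to be infinite if $\mathbf H$ is singular.

Grouping estimators for one covariate are classical [Barton and Casley, 1958]. For general $p$, Wang et al. [2023] form $2p$ groups from the extreme values of successive covariates, adapting the selection rule of Wang et al. [2019]. Their algorithm takes $O(Np+p^3)$ time. Their Theorem 3 assumes that $Z_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$, $p\to\infty$ and $p^3(\log p)^4\log N=o(N)$, and gives
$$\mathcal R(\mathbf O)=(1+o_P(1))\frac{p^2\sigma^2}{2N\log p}.\tag{1}$$
This gains a factor of order $\log p$ over a uniform subsample of $N/p$ rows, which has comparable cost. They ask about other selection rules, and their simulations suggest faster rates under heavy tails.

The gain in (1) comes from the size of normal extremes, and we show that their rule loses it for bounded covariates. Nevertheless, a different rule achieves it for arbitrary isotropic designs without dominant rows. No independence, symmetry or density is needed. For independent covariates we go further and find the best possible risk for each law in a broad class. Table 1 summarizes the results.

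**Table 1:** Asymptotic risk in units of $p^2\sigma^2/N$. Here $\tau^2\ge1$ is the sub-Gaussian variance proxy. The second row takes $k/p\to\infty$; the others need at most $2p$ groups. Precise conditions are given in Sections 2 and 3.

| Covariates | Wang et al. [2023] | This paper | Optimality |
|---|---|---|---|
| Standard normal | $1/(2\log p)$ | $1/(2\log p)$ | among all groupings |
| Isotropic, arbitrary dependence | no result | at most $1/(2\log p)$ | in the worst case |
| I.i.d., sub-Gaussian | no result | $1/(2\tau^2\log p)$ | for each law |
| I.i.d., heavy tails | no result | $1/\mathrm E\max_{j\le p}z_j^2$ | for each law |

Agarwal et al. [2024] relate regression from group averages to the conditioning of the group centroids and analyze random groups. We know of no earlier $O(p)$-group rule with a proved logarithmic gain beyond the normal case. Iterative methods reach the full data rate $p/N$ by repeatedly using the responses [Pilanci and Wainwright, 2016, Wang et al., 2022, Chen et al., 2025]. They return an estimate rather than a reduced linear model, and our optimality claims do not concern them.

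Our constants have analogues in source coding. Normal extremes are optimal at vanishing rate [No and Weissman, 2016], the slope at zero rate was studied by Verdú [1990], and Gaussian codebooks work for non-Gaussian sources [Lapidoth, 1997]. Those results control total distortion, which corresponds to $\operatorname{tr}\mathbf H$. Here we must control $\mathbf H^{-1}$, with about as many groups as dimensions and $O(p)$ work per observation.

Section 2 gives lower bounds, and Section 3 presents the estimators and their guarantees. Section 4 contains examples and Section 5 concludes. All proofs are in the Supplementary Material.

We write $d=p+1$, $\preceq$ for the Loewner order, and $\|\cdot\|$ for the Euclidean or operator norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Arithmetic operations, memory accesses and scalar random draws have unit cost, and only classical matrix algorithms are used. The following assumption holds throughout.

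**Assumption 1.** *The errors are i.i.d. with mean zero and variance $\sigma^2$, and are independent of $(\mathbf X,\mathbf O)$. As $N\to\infty$, we have $p\to\infty$, $2p\le k\le p\log p$ and $kp^2=o(N)$.*

The sample size condition for (1) implies $kp^2=o(N)$ for every $k$ in this range.

## 2 Risk bounds for averaging sketches

Our exact results concern the following laws.

**Assumption 2.** *The entries of $\mathbf Z$ are i.i.d. copies of a variable $z$ whose law is fixed, with mean $0$ and variance $1$. One of the following holds.*

**(L)** *The quantity $\tau^2=\sup_{\lambda\ne0}2\lambda^{-2}\log\mathrm Ee^{\lambda z}$ is finite.*

**(H)** *The function $\zeta(t)=-t^{-2}\log\mathrm P(|z|>t)$ is eventually nonincreasing and tends to $0$. Moreover, either $\mathrm Ez^4<\infty$, or $\mathrm P(|z|>t)\asymp t^{-\alpha}$ for some $\alpha>2$.*

With $Z=(z_1,\dots,z_p)^\top$ distributed as $Z_1$, define
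$$\Gamma_p=\begin{cases}2\tau^2\log p&\text{in case (L)},\\ \mathrm E\max_{j\le p}z_j^2&\text{in case (H)}.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\mathbf O}\mathcal R(\mathbf O)\ge(1-o_P(1))\frac{p^2\sigma^2}{N\Gamma_p},$$
*where the infimum is over all averaging sketches with $k$ groups.*

The groups and weights may depend on all of $\mathbf Z$, and computing time is unrestricted. In particular, (1) cannot be improved for normal covariates with this many groups. For bounded covariates, however, the rule behind (1) misses the bound by an unbounded factor.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $z$ is bounded and has a density, and $N/(2p)$ is an integer. The sketch in Algorithm 1 of Wang et al. [2023] satisfies $p^2\sigma^2/\{N\mathcal R(\mathbf O)\}=O_P(1)$.*

## 3 Estimators via weighted averaging

### 3.1 Methodology

We first treat an arbitrary $N\times d$ matrix $\mathbf X$. Rescale its columns so that $\mathbf S=\mathbf X^\top\mathbf X/N$ has unit diagonal. This costs $O(Np)$ time, and $\mathbf S$ itself is never computed. For large $d$, set
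$$\omega=\log d,\quad \pi=\omega^3/d,\quad\theta=\Phi^{-1}(1-\pi),\quad \eta=\omega^{-1/4},\quad\rho=\sqrt{d/k},$$
$$\ell=\lceil\omega^{3/2}\rceil,\quad K=\lceil d^2/\omega^2\rceil,\quad n=\lceil d^2/\omega\rceil,\quad m=\lceil d/\ell\rceil.$$

The coordinates need not have large extremes, so we create extremes by sparse projection. A *random cap* is specified by a uniformly random set $T$ of $\ell$ coordinates and a vector $c$ with independent standard normal entries on $T$ and zeros elsewhere. Let $x_T$ be $x$ with its entries outside $T$ set to zero, and define
$$\chi_c(x)=\mathbf 1\{c^\top x>\theta\|x_T\|\},\qquad\psi_c(x)=\|x_T\|\chi_c(x).$$
Testing membership costs $O(\ell)$, and each fixed $x$ lies in a random cap with probability at most $\pi$. Random caps have been used for nearest neighbor search [Becker et al., 2016] and for unbiased private mean estimation [Asi et al., 2022].

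A random choice of $O(p)$ caps may miss some directions of the design. We therefore generate many candidates and select among them. The selected caps must be informative in every direction, and must not compete too often for the same observations. We use the lower barrier of Batson et al. [2012], randomized in the manner of Lee and Sun [2015] and Chkifa and Dolbeault [2024]. The barrier gives the first property, and the randomization gives the second.

Let $\xi$ equal $\sqrt d\,X_i/\|X_i\|$ with probability $\|X_i\|^2/(Nd)$, for $i=1,\dots,N$.

**Algorithm 1: Averaging over selected caps**

1. *Candidates.* Independently for $h=1,\dots,K$, draw a cap $c_h$ and $n$ fresh copies $\xi_1,\dots,\xi_n$ of $\xi$. Compute
$$\hat v_h=\frac1{n\pi}\sum_j\psi_{c_h}(\xi_j)\xi_j,\qquad\hat r_h=1+\frac1{n\pi}\sum_j\psi_{c_h}(\xi_j)^2.$$
Form $\hat{\mathbf A}=K^{-1}\sum_h\hat v_h\hat v_h^\top/\hat r_h$. If it is singular, stop with $\mathbf O=\mathbf 0$. Otherwise factor $\hat{\mathbf A}=\mathbf L\mathbf L^\top$ and put $u_h=\mathbf L^{-1}\hat v_h/\sqrt{\hat r_h}$.

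2. *Selection.* Put $\mathbf M_0=\mathbf 0$ and $l_g=(1-\rho)(g/k-\rho)$. For $g=1,\dots,k$, let
$$\mathbf R=(\mathbf M_{g-1}-l_g\mathbf I)^{-1},\qquad \mathbf Q=\frac{\mathbf R^2}{\operatorname{tr}\mathbf R-\operatorname{tr}\{(\mathbf M_{g-1}-l_{g-1}\mathbf I)^{-1}\}}-\mathbf R.$$
Among the indices with $u_h^\top\mathbf Qu_h\ge\eta k$, draw $h_g$ with probability proportional to $u_h^\top\mathbf Qu_h$. Set
$$t_g=\frac1{u_{h_g}^\top\mathbf Qu_{h_g}},\qquad\mathbf M_g=\mathbf M_{g-1}+t_gu_{h_g}u_{h_g}^\top,\qquad s_g=t_g+\frac{\omega}{kd}.$$
Write $\chi_g,\psi_g$ for the functions of the cap $c_{h_g}$, and let $s=\sum_gs_g$.

3. *Assignment.* For each $i$, draw $m$ independent labels with probabilities $s_g/s$. A draw with label $g$ is a hit if $\chi_g(X_i)=1$. Let $W_i$ be the number of hits multiplied by $s/(m\pi)$. If there is a hit, let $G_i$ be the label of the first one and set $O_{iG_i}=W_i\psi_{G_i}(X_i)$. All other entries are zero.

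4. Return the reduced observations and $\hat{\boldsymbol\beta}_{\mathbf O}$.

For i.i.d. covariates, a simpler rule can exploit the law of $z$. It looks for an extreme sum of $q$ coordinates. For light tails, $q$ is roughly logarithmic, as in the law of Erdős and Rényi [1970]. Summing along the lines of a finite plane spreads the information almost evenly over all directions.

Let $q\le(\log p)^2$ be $1$ or a prime, and put $p'=q^2\lfloor p/q^2\rfloor$. For prime $q$, arrange the first $p'$ covariates into copies of the affine plane $\mathbb F_q^2$. Each of its $q+1$ slopes partitions these covariates into $p'/q$ lines. For $q=1$, use a single slope whose lines are the individual covariates.

Let $e_g\in\mathbb R^d$ be the indicator of line $g$ divided by $\sqrt q$. Let $f_1,\dots,f_{p-p'+2}$ be the unit vectors corresponding to the intercept, the sum of the first $p'$ covariates, and each remaining covariate.

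**Algorithm 2: Averaging over extreme lines**

1. For each $f_j$, reserve a separate group of $N_1=\lfloor N/(\log p)^5\rfloor$ observations, chosen by index, with weights $f_j^\top X_i$.
2. For every other observation, draw a slope uniformly. Among lines of that slope, choose $g$ maximizing $|e_g^\top X_i|$, breaking ties uniformly. Put the observation in group $g$ with weight $e_g^\top X_i$.
3. Set the weight to zero whenever $\|Z_i\|^2>2p$. Return the reduced observations and $\hat{\boldsymbol\beta}_{\mathbf O}$.

Lines of one slope are disjoint, so each observation costs $O(p)$ time. There are at most $2p$ groups for large $p$, and the total time is $O(Np+p^3)$.

### 3.2 Asymptotic results

In the next theorem the design is deterministic, and probability refers only to the draws of the algorithm.

**Theorem 2.** *Suppose Assumption 1 holds, $\mathbf S$ has unit diagonal, $\lambda_{\min}(\mathbf S)\ge1/\kappa$ for a constant $\kappa$, and*
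$$\max_i\|X_i\|^2=o\{N/(kp)\}.$$
*Then Algorithm 1 runs in expected time $O(Np)$, and*
$$\operatorname{Cov}(\hat{\boldsymbol\beta}_{\mathbf O}\mid\mathbf X,\mathbf O)\preceq\frac{1+o_P(1)}{(1-\sqrt{p/k})^2}\,\frac{\sigma^2}{N}\left(\frac{p}{2\log p}\mathbf S^{-2}+\mathbf S^{-1}\right).$$

The bound holds simultaneously for all linear contrasts. For random designs, discarding very long rows enforces the condition on row norms.

**Corollary 1.** *Suppose Assumption 1 holds and the $Z_i$ are i.i.d. with mean zero and unknown covariance $\boldsymbol\Sigma$. Suppose $\boldsymbol\Sigma$ has unit diagonal, $\lambda_{\min}(\boldsymbol\Sigma)$ is bounded away from zero, and for constants $\delta,C>0$,*
$$\mathrm E|x^\top Z_1|^{2+\delta}\le C(x^\top\boldsymbol\Sigma x)^{1+\delta/2}\qquad\text{for all }x.$$
*Construct $\mathbf O$ by Algorithm 1, after setting rows with $\|Z_i\|^2>\sqrt{N/k}$ to zero and rescaling the columns. Then*
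$$\mathcal R(\mathbf O)\le\frac{1+o_P(1)}{(1-\sqrt{p/k})^2}\,\frac{p\operatorname{tr}(\boldsymbol\Sigma^{-2})\,\sigma^2}{2N\log p}.$$

**Remark 1.** For $\boldsymbol\Sigma=\mathbf I_p$ and $k/p\to\infty$, the bound equals (1). Theorem 1, applied to the normal law, shows that no smaller constant holds over this class. For $k=2p$, the bound is less than $12$ times (1).

**Remark 2.** If one pays for whitening, the eigenvalue condition is unnecessary. Every full rank design with maximum leverage $o(1/(kp))$ therefore admits an averaging sketch with $\mathbf H\succeq(1-o(1))(1-\sqrt{p/k})^2(2\log p/p)\,\mathbf X^\top\mathbf X$.

Algorithm 2 attains the lower bound for each individual law.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Take $q=1$ in case (H), and a suitable sequence of primes depending on the law of $z$ in case (L). Then Algorithm 2 uses $(1+o(1))p$ groups and satisfies*
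$$\mathcal R(\mathbf O)=(1+o_P(1))\frac{p^2\sigma^2}{N\Gamma_p}=(1+o_P(1))\inf_{\mathbf O'}\mathcal R(\mathbf O'),$$
*where the infimum is over all averaging sketches with $k$ groups.*

## 4 Examples

After standardization, all six covariate distributions in the simulations of Wang et al. [2023] satisfy Corollary 1. The four with independent coordinates also satisfy Theorem 3.

- For normal and uniform covariates, $\tau^2=1$, so the optimal risk is (1). In the uniform case, Proposition 1 shows that this improves on the earlier algorithm by a factor of order at least $\log p$.
- For lognormal covariates, $\Gamma_p=\exp\{(2+o(1))\sqrt{2\log p}\}$.
- For Student covariates with $\alpha>2$ degrees of freedom, $\Gamma_p\asymp p^{2/\alpha}$. For $t_3$, the optimal risk therefore has order $p^{4/3}\sigma^2/N$.

Skewness also helps. In case (L), $\mathrm Ez^3\ne0$ implies $\tau^2>1$, so the optimal constant is strictly smaller than in (1).

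## 5 Conclusion

The logarithmic gain of data averaging does not depend on normality. It is available in linear time for all well conditioned designs without dominant rows, and the normal law gives the worst isotropic constant. Under Assumption 2, the best attainable gain is exactly $\Gamma_p$.

The tuning of Algorithm 1 is chosen for the asymptotic analysis, and we have not studied its finite sample performance. We also leave open the best constant for correlated designs, and for arbitrary isotropic designs with exactly $2p$ groups.

## References

S. Agarwal, Y. Makhija, R. Saket, and A. Raghuveer. Aggregating data for optimal and private learning. arXiv:2411.19045, 2024.

H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *ICML*, 2022.

D. E. Barton and D. J. Casley. A quick estimate of the regression coefficient. *Biometrika*, 45, 1958.

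J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

G.-Y. Chen, D.-Y. Xie, and X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.

A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM Journal on Numerical Analysis*, 62, 2024.

P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.

A. Lapidoth. On the role of mismatch in rate distortion theory. *IEEE Transactions on Information Theory*, 43, 1997.

Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

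A. No and T. Weissman. Rateless lossy compression via the extremes. *IEEE Transactions on Information Theory*, 62, 2016.

M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 36, 1990.

H. Wang, M. Yang, and J. Stufken. Information-based optimal subdata selection for big data linear regression. *JASA*, 114, 2019.

R. Wang, Y. Ouyang, and W. Xu. Iterative double sketching for faster least-squares optimization. *ICML*, 2022.

R. Wang, Y. Ouyang, P. Yu, and W. Xu. A fast and accurate estimator for large scale linear model via data averaging. *NeurIPS*, 2023.

# Supplementary Material

Inequalities below are asserted for sufficiently large $N$. "With high probability" means with probability tending to one.

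## A Preliminaries

We use two consequences of the matrix Freedman inequality [Tropp, 2011, Theorem 1.2 and Corollary 1.3]. Let $\mathbf Y_j$ be adapted positive semidefinite $d\times d$ matrices with $\|\mathbf Y_j\|\le b$ and $\|\sum_j\mathrm E_{j-1}\mathbf Y_j\|\le\nu$ almost surely. Their predictable variance has norm at most $b\nu$, so
$$\mathrm P\Big\{\Big\|\sum_j(\mathbf Y_j-\mathrm E_{j-1}\mathbf Y_j)\Big\|\ge t\Big\}\le2d\exp\Big\{-\frac{t^2}{b(2\nu+t)}\Big\}.\tag{2}$$
This includes the scalar case. For independent centered vectors $V_j\in\mathbb R^d$ with $\|V_j\|\le b$ and $\sum_j\mathrm E\|V_j\|^2\le\nu$,
$$\mathrm P\Big\{\Big\|\sum_jV_j\Big\|\ge t\Big\}\le(d+1)\exp\Big\{-\frac{t^2}{2\nu+bt}\Big\}.\tag{3}$$

For $0<\epsilon<1$, the triangle inequality in each direction gives
$$\sum_jx_jx_j^\top\succeq\mathbf J,\quad\sum_j(x_j-x_j')(x_j-x_j')^\top\preceq\epsilon^2\mathbf J\quad\Longrightarrow\quad\sum_jx_j'x_j'^\top\succeq(1-\epsilon)^2\mathbf J.\tag{4}$$

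**Lemma 1.** *Suppose the pairs consisting of $X_i$ and row $i$ of $\mathbf O$ are independent, and $\|X_i\|^2\le b$ whenever that row is nonzero. Let $\bar D_g>0$ and $\mathbf J\succ\mathbf 0$ be nonrandom, with*
$$\mathrm ED_g\le2\bar D_g,\qquad\sum_g(\mathrm EB_g)(\mathrm EB_g)^\top/\bar D_g\succeq\mathbf J.$$
*For $0<\epsilon<1$, with probability at least $1-2kb/\{\epsilon^2\lambda_{\min}(\mathbf J)\}$,*
$$\Big(\max_gD_g/\bar D_g\Big)\mathbf H\succeq(1-\epsilon)^2\mathbf J.$$

*Proof.* Independence gives $\mathrm E\|B_g-\mathrm EB_g\|^2\le b\,\mathrm ED_g$. Hence $\sum_g\|B_g-\mathrm EB_g\|^2/\bar D_g$ has mean at most $2kb$. Markov's inequality and (4) give $\sum_gB_gB_g^\top/\bar D_g\succeq(1-\epsilon)^2\mathbf J$ with the stated probability. Compare the denominators $\bar D_g$ and $D_g$ to conclude. ∎

## B Proofs of Theorem 2 and Corollary 1

### Step 1: The information in a random cap

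Define
$$v_c=\frac1{N\pi}\sum_i\psi_c(X_i)X_i,\quad r_c=1+\frac1{N\pi}\sum_i\psi_c(X_i)^2,\quad a_c=\frac{v_c}{\sqrt{r_c}},\quad\mathbf A=\mathrm E_c\,a_ca_c^\top.$$
Put $\mu=\varphi(\theta)/\pi$. Normal tail estimates give $0<\theta\le\mu$ and $\mu^2\sim2\omega$.

Let $\mathbf I_T$ be the coordinate projection onto $T$. Splitting $c$ into its components parallel and orthogonal to $x_T$ gives, for every $x$,
$$\mathrm E\{\psi_c(x)c\mid T\}=\pi\mu x_T,\qquad\mathrm E\{\psi_c(x)^2cc^\top\mid T\}=\pi\big(\|x_T\|^2\mathbf I_T+\theta\mu\,x_Tx_T^\top\big).$$
Since $\mathbf S$ has unit diagonal, $N^{-1}\sum_i\|(X_i)_T\|^2=\ell$. Also,
$$\mathrm E\,\mathbf I_T\mathbf S\mathbf I_T=\frac\ell d\Big(\frac{d-\ell}{d-1}\mathbf I+\frac{\ell-1}{d-1}\mathbf S\Big)\preceq\frac\ell d\Big(\mathbf I+\frac\ell d\mathbf S\Big).$$
Consequently,
$$\mathrm E\,v_cc^\top=\frac{\mu\ell}d\mathbf S,\qquad\mathrm E\,r_ccc^\top\preceq\frac\ell d\Big\{(\ell+1+\mu^2)\mathbf I+\frac{\mu^2\ell}d\mathbf S\Big\}.$$
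The second moment matrix of $(a_c,\sqrt{r_c}\,c)$ is positive semidefinite. Taking a Schur complement shows that $\mathbf A\succeq(\mathrm Ev_cc^\top)(\mathrm Er_ccc^\top)^{-1}(\mathrm Ecv_c^\top)$. Therefore
$$\mathbf A^{-1}\preceq\frac d{\mu^2}\Big(1+\frac{1+\mu^2}\ell\Big)\mathbf S^{-2}+\mathbf S^{-1}=(1+o(1))\frac p{2\log p}\mathbf S^{-2}+\mathbf S^{-1}.\tag{5}$$
Since $\mathbf S^{-2}\preceq\kappa\mathbf S^{-1}$ and $\kappa\ge1$, this implies
$$\mathbf A\succeq\frac\omega{\kappa d}\mathbf S\succeq\frac\omega{\kappa^2d}\mathbf I.\tag{6}$$

### Step 2: The candidates

Write $v_h,r_h,a_h$ for the quantities associated with $c_h$. Cauchy–Schwarz gives $a_ha_h^\top\preceq\mathbf S/\pi$. By (6) and $K\pi\ge d\omega$, each matrix $K^{-1}\mathbf A^{-1/2}a_ha_h^\top\mathbf A^{-1/2}$ has norm at most $\kappa\omega^{-2}$. Thus (2) gives
$$K^{-1}\sum_ha_ha_h^\top\succeq(1-o_P(1))\mathbf A.\tag{7}$$

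The function $\psi_c$ is positively homogeneous of degree one. Hence $\hat v_h$ and $\hat r_h$ are unbiased for $v_h$ and $r_h$, given $c_h$. Note that $\|\xi\|^2=d$, $\mathrm E\xi\xi^\top=\mathbf S$ and $n\pi\ge d\omega^2$. The summands of $\hat r_h-1$ lie in $[0,\omega^{-2}]$, and $r_h\ge1$. By (2) and a union bound,
$$\max_h|\hat r_h/r_h-1|=o_P(1).\tag{8}$$

Let $\Delta_h=(\hat v_h-v_h)/\sqrt{r_h}$. Given $c_h$, it is a sum of independent centered vectors with norms at most $2\omega^{-2}$ and total second moment at most $d/(n\pi)\le\omega^{-2}$. By (3) and $K\le d^2$, with high probability
$$\max_h\|\Delta_h\|^2\le20/\omega.\tag{9}$$
The $\Delta_h$ are independent. Since $\mathrm E_c\psi_c(\xi)^2=\pi\ell$,
$$\mathrm E\Delta_h\Delta_h^\top\preceq\frac1{n\pi^2}\mathrm E\{\psi_c(\xi)^2\xi\xi^\top\}=\frac\ell{n\pi}\mathbf S\preceq\frac1d\mathbf S.$$
Apply (2) to $K^{-1}\mathbf S^{-1/2}\Delta_h\Delta_h^\top\mathbf S^{-1/2}\mathbf 1\{\|\Delta_h\|^2\le20/\omega\}$, with $b=20\kappa/(K\omega)$ and $\nu=t=1/d$. With high probability,
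$$K^{-1}\sum_h\Delta_h\Delta_h^\top\preceq(2/d)\mathbf S.\tag{10}$$
By (6), the right side is at most $o(1)\mathbf A$. Combining (4), (7), (8) and (10) yields
$$\hat{\mathbf A}\succeq(1-o_P(1))\mathbf A.\tag{11}$$

### Step 3: The selection

We use the following result [Batson et al., 2012, Lemma 3.4 and the proof of Lemma 3.5]. Suppose $\mathbf M\succ l\mathbf I$ and $\phi=\operatorname{tr}\{(\mathbf M-l\mathbf I)^{-1}\}<1/\delta$. Put
$$\mathbf R=(\mathbf M-(l+\delta)\mathbf I)^{-1},\qquad\mathbf Q=\mathbf R^2/(\operatorname{tr}\mathbf R-\phi)-\mathbf R.$$
Then $\operatorname{tr}\mathbf Q\ge1/\delta-\phi$. Moreover, if $u^\top\mathbf Qu>0$, the matrix $\mathbf M'=\mathbf M+uu^\top/(u^\top\mathbf Qu)$ satisfies
$$\mathbf M'\succ(l+\delta)\mathbf I,\qquad\operatorname{tr}\{(\mathbf M'-(l+\delta)\mathbf I)^{-1}\}\le\phi.$$

In Algorithm 1, $\delta=(1-\rho)/k$ and initially $\phi=\rho/\delta$. Since $K^{-1}\sum_hu_hu_h^\top=\mathbf I$, induction shows that at every step $\operatorname{tr}\mathbf Q\ge k$ and
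$$K^{-1}\sum_hu_h^\top\mathbf Qu_h\,\mathbf 1\{u_h^\top\mathbf Qu_h\ge\eta k\}\ge\operatorname{tr}\mathbf Q-\eta k\ge(1-\eta)\operatorname{tr}\mathbf Q.\tag{12}$$
So the selection is well defined, and $\mathbf M_k\succeq(1-\rho)^2\mathbf I$. Equivalently,
$$\sum_gt_g\hat v_{h_g}\hat v_{h_g}^\top/\hat r_{h_g}\succeq(1-\rho)^2\hat{\mathbf A}.\tag{13}$$

The weight $t_g$ cancels the factor $u_h^\top\mathbf Qu_h$ in the selection probability. Thus, for any positive semidefinite matrices $\mathbf F_h$ determined by the candidate stage,
$$t_g\le\frac1{\eta k},\qquad\sum_g\mathrm E_{g-1}(t_g\mathbf F_{h_g})\preceq\frac1{(1-\eta)K}\sum_h\mathbf F_h.\tag{14}$$

Condition on a candidate stage satisfying (9) and (10), and take $\mathbf F_h=\mathbf S^{-1/2}\Delta_h\Delta_h^\top\mathbf S^{-1/2}$. Apply (2) with $b=20\kappa/(\omega\eta k)$, $\nu=4/d$ and $t=\sqrt\omega/d$. The exponent has magnitude at least a constant times $\omega^{5/4}$, so $\|\sum_gt_g\mathbf F_{h_g}\|=O(\sqrt\omega/d)$ with high probability. By (9), replacing $t_g$ with $s_g$ adds at most $20\kappa/d$. In view of (6),
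$$\sum_gs_g\Delta_{h_g}\Delta_{h_g}^\top\preceq o_P(1)\mathbf A.$$
Here $1-\rho$ is bounded away from zero. Hence (4), (8), (11), (13) and $s_g\ge t_g$ give
$$\sum_gs_ga_{h_g}a_{h_g}^\top\succeq(1-o_P(1))(1-\rho)^2\mathbf A.\tag{15}$$

### Step 4: From overlapping caps to disjoint groups

Set $W_i=0$ if the algorithm stops early. Fix $\epsilon\in(0,1/2)$ and a row $i$. Consider the following three sums, each conditionally on the preceding stages.

- The sum $U_1=\sum_h\chi_{c_h}(X_i)/(K\pi)$ has mean at most $1$ and summands at most $1/(d\omega)$.
- By (14), the sum $U_2=\sum_gt_g\chi_g(X_i)/\pi$ has summands at most $\omega^{-11/4}$. Their conditional means add up to at most $U_1/(1-\eta)$.
- The sum $W_i$ has mean $\sum_gs_g\chi_g(X_i)/\pi\le U_2+\omega^{-2}$. Since $s\le2/\eta$, its summands are at most $s/(m\pi)=O(\omega^{-5/4})$.

Three applications of (2) give a constant $c_\epsilon>0$, independent of $i$, such that
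$$\mathrm P(W_i>1+\epsilon)\le6\exp(-c_\epsilon\omega^{5/4}).$$
Let $\mathcal B=\sum_{i,g}O_{ig}^2\mathbf 1\{W_i>1+\epsilon\}$. Always $W_i\le s/\pi\le d$, and $\sum_i\|X_i\|^2=Nd$. Thus
$$\mathrm E\mathcal B\le6Nd^3\exp(-c_\epsilon\omega^{5/4}).$$
It follows that both $\mathcal B$ and its conditional expectation given the first two stages are $o_P\{N/(kd)\}$.

Now condition on those stages, so that the rows of $\mathbf O$ are independent. Given the positions of the hits for row $i$, their labels are exchangeable. Therefore
$$\mathrm E\big(W_i\mathbf 1\{G_i=g\}\big)=\frac s{m\pi}\mathrm E(\text{number of hits with label }g)=\frac{s_g\chi_g(X_i)}\pi.$$
Put $\bar D_g=Ns_gr_{h_g}$, which is at least $N\omega/(kd)$. The last identity gives
$$\mathrm EB_g=Ns_gv_{h_g},\qquad\mathrm E\sum_iO_{ig}^2\mathbf 1\{W_i\le1+\epsilon\}\le(1+\epsilon)\bar D_g.$$

Let $b=\max_i\|X_i\|^2$. The summands in the last sum are at most $4b$, and $\min_g\bar D_g/(b\omega)\to\infty$ by hypothesis. Apply (2), take a union bound over $g$, and add the contribution of $\mathcal B$. With high probability,
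$$\max_gD_g/\bar D_g\le1+3\epsilon,\qquad\mathrm ED_g\le2\bar D_g\quad\text{for all }g.$$

Apply Lemma 1 conditionally, with $\mathbf J=N\sum_gs_ga_{h_g}a_{h_g}^\top$. By (6) and (15), with high probability $\lambda_{\min}(\mathbf J)$ is at least a constant times $N\omega/d$, while $kb=o(N/d)$. Since $\epsilon$ is arbitrary,
$$\mathbf H\succeq(1-o_P(1))(1-\rho)^2N\mathbf A.$$
Inverting and using (5) proves the covariance bound.

### Step 5: Computing time

Row norms cost $O(Nd)$. With alias tables, each draw of a row index or a label costs $O(1)$ after linear preprocessing. The candidate stage makes $Kn$ membership tests, and performs $O(d)$ further work for each successful test. Its expected cost is therefore
$$O\{Kn(\ell+\pi d)+Kd^2\}=O(d^4).$$

At each selection step, forming $\mathbf R$ and $\mathbf Q$ costs $O(d^3)$. We draw $h_g$ by rejection. Choose a column $R_j$ of $\mathbf R$ with probability proportional to $\|R_j\|^2$, and then choose $h$ with probability proportional to $(R_j^\top u_h)^2$. This costs $O(Kd)$. Because $\sum_hu_hu_h^\top=K\mathbf I$, the proposal probabilities are proportional to $\|\mathbf Ru_h\|^2$, and hence to $u_h^\top(\mathbf Q+\mathbf R)u_h$. Accept with probability
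$$\frac{u_h^\top\mathbf Qu_h\,\mathbf 1\{u_h^\top\mathbf Qu_h\ge\eta k\}}{u_h^\top(\mathbf Q+\mathbf R)u_h}.$$

The invariant $\phi\le\rho/\delta$ shows that every eigenvalue of $\mathbf M_{g-1}-l_{g-1}\mathbf I$ is at least $\delta/\rho$. Hence $\operatorname{tr}\mathbf R\le\phi/(1-\rho)=O(k)$. By (12), the overall acceptance probability is at least $(1-\eta)\operatorname{tr}\mathbf Q/(\operatorname{tr}\mathbf Q+\operatorname{tr}\mathbf R)$, which is bounded away from zero. Selection thus takes expected time $O(kd^3)$.

Assignment and summation cost $O(m\ell+d)=O(d)$ per row, and the final solve costs $O(kd^2)$. The total is $O(Nd+kd^3)=O(Np)$. This proves Theorem 2. ∎

### Proof of Corollary 1

Put $b=\sqrt{N/k}$. Then $p=o(b)$ and $b=o\{N/(kp)\}$. A row is discarded with probability at most $p/b=o(1)$.

Let $\boldsymbol\Sigma_0=\operatorname{diag}(1,\boldsymbol\Sigma)$. By Hölder's inequality and the moment assumption, the second moment matrix of a truncated row lies between $(1-o(1))\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_0$. Truncated rows multiplied by $\boldsymbol\Sigma_0^{-1/2}$ have squared norm $O(b)=o(N/\log p)$. By (2), the empirical second moment matrix $\tilde{\mathbf S}$ of the truncated rows lies between $(1-o_P(1))\boldsymbol\Sigma_0$ and $(1+o_P(1))\boldsymbol\Sigma_0$.

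Theorem 2 therefore applies to the rescaled design on events of probability tending to one. Undoing the scaling replaces $\mathbf S^{-2}$ with $\tilde{\mathbf S}^{-1}\operatorname{diag}(\tilde{\mathbf S})\tilde{\mathbf S}^{-1}$, and $\mathbf S^{-1}$ with $\tilde{\mathbf S}^{-1}$. The diagonal entries of $\tilde{\mathbf S}$ are uniformly $1+o_P(1)$, and its eigenvalues are uniformly within a factor $1+o_P(1)$ of those of $\boldsymbol\Sigma_0$. Take traces and use $\operatorname{tr}\boldsymbol\Sigma^{-2}\ge\operatorname{tr}\boldsymbol\Sigma^{-1}\ge p$, which follows from $\operatorname{tr}\boldsymbol\Sigma=p$. ∎

## C Proofs of Theorem 1 and Proposition 1

**Lemma 2.** *Under Assumptions 1 and 2:*

1. *$\Gamma_p\ge2\log p$, and $\Gamma_p=O(p^{1-\delta})$ for some $\delta>0$.*
2. *$\mathrm E(\|Z\|^2\mathbf 1\{\|Z\|^2>2p\})=o(\Gamma_p)$.*
3. *Uniformly over unit vectors $x_1,\dots,x_k$, we have $\mathrm E\max_g(x_g^\top Z)^2\le(1+o(1))\Gamma_p$.*

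*Proof.* In case (L), part 1 follows from $\tau^2\ge1$. In case (H), $\zeta(t)\to0$ gives $p\,\mathrm P(z^2>C\log p)\to\infty$ for every $C$, so $\Gamma_p/\log p\to\infty$. Also, $\Gamma_p\le(p\mathrm E|z|^a)^{2/a}$ for a finite moment of order $a>2$.

For part 2, take $a\in(1,2]$ with $\mathrm E|z|^{2a}<\infty$. The von Bahr–Esseen inequality states that $\mathrm E|\sum_jY_j|^a\le2\sum_j\mathrm E|Y_j|^a$ for independent centered variables. It bounds the expectation in part 2 by
$$2p^{1-a}\mathrm E\big|\|Z\|^2-p\big|^a=O(p^{2-a}).$$
If $\mathrm Ez^4<\infty$, take $a=2$. Otherwise $2<\alpha\le4$ and $\Gamma_p\asymp p^{2/\alpha}$. Since $2-\alpha/2<2/\alpha$, it suffices to take $a$ just below $\alpha/2$.

For part 3 in case (L), integrate the tail bound $\min\{1,2ke^{-t^2/(2\tau^2)}\}$. This gives $2\tau^2(1+\log(2k))\sim\Gamma_p$.

In case (H), fix $\epsilon\in(0,1)$ and put $Y=\sqrt{\zeta(t)}\,z\mathbf 1\{|z|\le t\}$. We claim that for all large $t$,
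$$\mathrm Ee^{\lambda(Y-\mathrm EY)}\le e^{(1+\epsilon)\lambda^2/4}\qquad\text{for all }\lambda.\tag{16}$$
Suppose $\zeta$ is nonincreasing on $[t_0,\infty)$. Then $\mathrm P(|Y|>u)\le e^{-u^2}$ for $u\ge t_0\sqrt{\zeta(t)}$. Since $\zeta(t)\to0$, this and Chebyshev's inequality give, for large $t$ and all $u>0$,
$$\mathrm P(|Y|>u)\le\min\{2e^{-u^2},\zeta(t)/u^2\}.$$
Hence $\mathrm Ee^{\lambda Y}\le1+4|\lambda|e^{\lambda^2/4}$, and $|\mathrm EY|\le\sqrt{\zeta(t)}\le1$. This proves (16) when $|\lambda|$ exceeds a constant $\lambda_0(\epsilon)$. For $|\lambda|\le\lambda_0$,
$$\mathrm Ee^{\lambda Y}\le1+\lambda\mathrm EY+\lambda^2\int_0^\infty ue^{\lambda_0u}\mathrm P(|Y|>u)\,du.$$
The integral tends to zero by dominated convergence, which proves (16).

Write $F(t)=\mathrm P(|z|>t)$ and $M=\max_j|z_j|$. First consider $t$ with $pF(t)\le1/\epsilon$. Such $t$ tend to infinity uniformly, because $z$ is unbounded. Let $Z^{(t)}$ have entries $z_j\mathbf 1\{|z_j|\le t\}$. Cauchy–Schwarz gives $\|\mathrm EZ^{(t)}\|\le\sqrt{pF(t)}\le\epsilon t$. By (16) and a union bound,
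$$\mathrm P\{\max_g|x_g^\top Z|>(1+2\epsilon)t\}\le\mathrm P(M>t)+2kF(t)^{1+\epsilon}.$$
We have $\mathrm P(M>t)\ge pF(t)/\{1+pF(t)\}$ and $k\le p\log p$. So the last term is $o\{\mathrm P(M>t)\}$, uniformly over these $t$.

For every other $t$, $\mathrm P(M>t)\ge1/(1+\epsilon)$. Thus the probability on the left is at most $(1+\epsilon)\mathrm P(M>t)$ for all $t>0$. Integration gives
$$\mathrm E\max_g(x_g^\top Z)^2\le(1+\epsilon)(1+2\epsilon)^2\Gamma_p.$$
Let $\epsilon\to0$. ∎

### Proof of Theorem 1

Let $\mathbf H_Z$ be the lower right $p\times p$ block of $\mathbf H$. When $\mathbf H$ is invertible, the corresponding block of $\mathbf H^{-1}$ dominates $\mathbf H_Z^{-1}$. Hence
$$\mathcal R(\mathbf O)\ge p^2\sigma^2/\operatorname{tr}\mathbf H_Z.\tag{17}$$
Let $x_g$ be a unit vector in the direction of $\sum_iO_{ig}Z_i$. Cauchy–Schwarz within each group and disjointness of the groups give
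$$\operatorname{tr}\mathbf H_Z=\sum_{g:D_g>0}\frac{(\sum_iO_{ig}x_g^\top Z_i)^2}{D_g}\le\sum_i\max_g(x_g^\top Z_i)^2.$$

We bound the last sum uniformly over the $x_g$. By Lemma 2, rows with $\|Z_i\|^2>2p$ contribute $o_P(N\Gamma_p)$. For the other rows, replace each $x_g$ with its nearest point in a $1/p$-net of the unit sphere of size at most $(3p)^p$. This changes each summand by at most $4$.

For a fixed tuple of net points, the truncated summands are independent, lie in $[0,2p]$, and have mean at most $(1+o(1))\Gamma_p$. By (2), their sum exceeds $(1+\epsilon)N\Gamma_p$ with probability at most $2\exp(-c_\epsilon N\Gamma_p/p)$.

There are at most $\exp\{kp\log(3p)\}$ tuples, and $kp\log(3p)=o(N\Gamma_p/p)$ by Assumption 1. Therefore $\sup_{\mathbf O}\operatorname{tr}\mathbf H_Z\le(1+o_P(1))N\Gamma_p$. Now apply (17). ∎

### Proof of Proposition 1

Let $|z|\le C$ and $r=N/(2p)$. At step $j$, the algorithm forms two groups from the $r$ smallest and $r$ largest remaining entries of column $j$. We bound the expected contribution of that column to
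$$\operatorname{tr}\mathbf H_Z=\sum_j\sum_g\frac1r\Big(\sum_{i\in g}z_{ij}\Big)^2.$$
Each earlier group is independent of column $j$ and contributes $1$. The two groups formed at step $j$ contribute at most $2rC^2$.

For $j<p$, there are $n_j=2r(p-j)$ surviving rows. Their column total $V_j$ is a sum of $n_j+2r$ independent centered entries with $2r$ entries removed. Hence $\mathrm EV_j^2\le2(n_j+2r)+8r^2C^2$.

Given the first $j$ columns, each later group is a uniformly random $r$-subset of the survivors. It thus contributes at most $C^2+r\,\mathrm EV_j^2/n_j^2$. There are $n_j/r$ such groups, so together they contribute at most $2pC^2+4+4rC^2$.

Summing over $j$ gives $\mathrm E\operatorname{tr}\mathbf H_Z=O(p^2+N)=O(N)$. Markov's inequality and (17) complete the proof. ∎

## D Proof of Theorem 3

Let $J=p'/q$. For one observation and one slope, let $S_1,\dots,S_J$ be the normalized line sums $e_g^\top X$. They are i.i.d. with mean zero and variance one. We first choose $q$ so that
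$$\mathrm E\max_jS_j^2\ge(1-o(1))\Gamma_p.\tag{18}$$
In case (H), this holds with $q=1$ by definition.

In case (L), let $I$ be the Legendre transform of $\lambda\mapsto\log\mathrm Ee^{\lambda z}$. By Legendre duality, $\tau^2=\sup_{u\ne0}u^2/\{2I(u)\}$. Given $\epsilon\in(0,1)$, choose $u\ne0$ with $0<I(u)<\infty$ and $u^2\ge2(1-\epsilon)\tau^2I(u)$. By the prime number theorem, we can take primes $q\sim(1-\epsilon)\log p/I(u)$. Cramér's theorem for a closed half-line gives
$$\mathrm P(|S_1|\ge|u|\sqrt q)\ge e^{-q(I(u)+o(1))}=p^{-1+\epsilon+o(1)}.$$
Since $J=p^{1-o(1)}$, with high probability $\max_jS_j^2\ge qu^2\ge\{(1-\epsilon)^2-o(1)\}\Gamma_p$. Letting $\epsilon$ tend to zero sufficiently slowly gives (18), with $q\to\infty$ and $q\le(\log p)^2$.

In both cases the number of lines is $k_0\sim p$. There are $O((\log p)^4)$ reserved groups, and $N_0\sim N$ observations are not reserved.

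**Expected sums in the line groups.** Let $G$ and $w$ be the group and final weight of an unreserved observation $X$, and put $\gamma=\mathrm Ew^2$. Since $\max_jS_j^2\le\|Z\|^2$, Lemma 2 and (18) give $\gamma\sim\Gamma_p$. By symmetry, $\mathrm E(w^2\mathbf 1\{G=g\})=\gamma/k_0$ for every line $g$.

Given the slope, the distribution of $Z$ and the truncation event are invariant under permutations of the lines and of the coordinates within a line. The vectors $e_g$ of a slope have the same sum for every slope. It follows that
$$\mathrm E(w\mathbf 1\{G=g\}X)=\frac{(\gamma-\gamma')e_g+u_0}{k_0},\qquad\gamma'=\frac{\mathrm E(w\sum_jS_j)-\gamma}{J-1},$$
for a vector $u_0$ that does not depend on $g$. Cauchy–Schwarz gives $|\gamma'|\le(\sqrt{\gamma J}+\gamma)/(J-1)=o(\gamma)$.

Write a unit vector $x\in\mathbb R^d$ as $x'+x''$, where $x''$ is its projection onto the span of the $f_j$. Then $e_g^\top x''$ does not depend on $g$, and $\sum_ge_g^\top x'=0$. In an affine plane, each point lies on $q+1$ lines and each pair of points lies on exactly one line. Thus $\sum_g(e_g^\top x')^2\ge\|x'\|^2$, which also holds for $q=1$. Adding a common constant to numbers with sum zero cannot decrease their sum of squares. Consequently,
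$$\sum_{\text{lines }g}\frac{(x^\top\mathrm EB_g)^2}{\mathrm ED_g}\ge\frac{N_0(\gamma-\gamma')^2}{k_0\gamma}\|x'\|^2=(1-o(1))\frac{N\Gamma_p}p\|x'\|^2.\tag{19}$$

**Expected sums in the reserved groups.** Let $\mathbf V=\mathrm E(XX^\top\mathbf 1\{\|Z\|^2\le2p\})\preceq\mathbf I$. The variable $z$ has a finite moment of some order greater than two. By Rosenthal's inequality, the same moment of $x^\top X$ is bounded uniformly over unit vectors $x$. Since $\mathrm P(\|Z\|^2>2p)\to0$, Hölder's inequality gives $\|\mathbf V-\mathbf I\|\to0$.

Lemma 2 gives $N_1\ge N\Gamma_p/p$. So the reserved groups contribute
$$N_1\sum_j\frac{(f_j^\top\mathbf Vx)^2}{f_j^\top\mathbf Vf_j}\ge\frac{N\Gamma_p}p\big(\|x''\|^2-o(1)\big),$$
uniformly in $x$. Adding (19), we obtain
$$\sum_g\frac{(\mathrm EB_g)(\mathrm EB_g)^\top}{\mathrm ED_g}\succeq(1-o(1))\frac{N\Gamma_p}p\mathbf I.$$

**The realized sketch.** Each $D_g$ has independent summands bounded by $2p+1$ and mean at least $(1-o(1))N\Gamma_p/p$. By (2) and a union bound, $\max_gD_g/\mathrm ED_g\le1+o_P(1)$.

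Apply Lemma 1 with at most $2p$ groups, $b=2p+1$ and $\bar D_g=\mathrm ED_g$. Since $p^2=o(N\Gamma_p/p)$,
$$\mathbf H\succeq(1-o_P(1))\frac{N\Gamma_p}p\mathbf I.$$
Thus $\mathcal R(\mathbf O)\le(1+o_P(1))p^2\sigma^2/(N\Gamma_p)$. Theorem 1 gives the matching lower bound, both for this sketch and for the infimum. ∎
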